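# The optimal inertial acceleration of demicontractive proximal splitting schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study splitting schemes that act on a single vector of a real Hilbert space and combine finitely many proximal or gradient steps with fixed coefficients. Such a scheme is a mapping $T$ described by a triangular matrix $Q$. For every scheme that is demicontractive for all convex data, we determine how much inertia can gain. The answer depends on one angle $\theta\in[0,\pi/2]$, computed from $Q$ by an eigenvalue problem. If $T$ has a fixed point, a multi-inertial method converges strongly to the nearest one, with residual $O(N^{-(2-2\theta/\pi)})$ after $N$ evaluations of $T$. In infinite dimensions, and with an independent function at each step, no deterministic method that sees the data only through $T$ has a better worst-case order. Every exponent in $[1,2]$ occurs. The Douglas–Rachford and Davis–Yin schemes have exponent $1$, and exponent $2$ as soon as one of their two proximal terms has a Lipschitz gradient. We also show that symmetrizing a sweep of proximal steps lowers its exponent for general convex data.

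**Mathematics Subject Classification:** 47H10; 65K05; 90C25; 90C60

**Keywords:** Proximal splitting; Inertial method; Demicontractive mapping; Oracle complexity; Signal recovery

## 1 Introduction

Many methods for signal recovery, image restoration and convex feasibility iterate a mapping assembled from gradient steps, proximal steps and Mann averages. Inertial terms are then added in the hope of making the iteration faster. Mouktonglang, Chaiwino and Suparatulatorn [1] follow this plan to find a minimizer of $f+g$ that is also a fixed point of a demicontractive mapping. They prove weak convergence for summable inertial parameters, while their experiments use Nesterov's parameters during the first 1500 iterations. This raises a general question. Which splitting schemes can be accelerated by inertia, and by how much?

Two answers are well known. For the proximal gradient mapping, Nesterov-type inertia gives order $N^{-2}$ for the objective [2] and for the residual [3]. For a general nonexpansive mapping, Halpern's iteration gives residual order $N^{-1}$ [4]. The latter order is optimal [5], even when derivatives of the mapping are available [6]. The Douglas–Rachford scheme was accelerated in [7] under the assumption that one term is quadratic. For linear problems, the attainable speed is governed by the shape of the spectrum [8], and Yarotsky [9] used methods with infinite memory, associated with contours having a corner, to obtain fractional speed-ups. For projections onto subspaces, a classical route to acceleration is to symmetrize the sweep [10]. These results concern particular schemes or linear problems.

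Throughout, $\mathcal H$ is a real Hilbert space and $\mathbf 1=(1,\dots,1)^\top$. Let $Q=(q_{ij})$ be a real lower triangular $m\times m$ matrix with positive diagonal. Let $h_1,\dots,h_m$ be proper, lower semicontinuous (l.s.c.), convex functions, called the *data*. For $w\in\mathcal H$, define

$$
x_i=w-\sum_{j\le i}q_{ij}u_j,\qquad u_i\in\partial h_i(x_i),\qquad Tw=w-\sum_{i=1}^m u_i. \tag{1.1}
$$

The *stages* $(x_i,u_i)$ are unique and are computed in order, since $x_i=\operatorname{prox}_{q_{ii}h_i}(w-\sum_{j<i}q_{ij}u_j)$. Compositions and averages of proximal and gradient steps have this form, as do the Douglas–Rachford and Davis–Yin schemes. We consider the problem

$$
\text{find } w\in\mathcal H \text{ such that } w=Tw. \tag{1.2}
$$

Put $S=(Q+Q^\top)/2$ and $V=\{v\in\mathbb C^m:\mathbf 1^\top v=0\}$. We show that $T$ is $\mu$-demicontractive for all data exactly when $2S\succeq(1-\mu)\mathbf 1\mathbf 1^\top$. For such a scheme, define

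$$
\theta=\begin{cases}\max\{|\arg v^*Qv|:0\ne v\in V\}&\text{if } S \text{ is positive definite},\\ \pi/2&\text{if } S \text{ is singular},\end{cases}
\qquad \alpha=1-\frac{2\theta}{\pi}, \tag{1.3}
$$

with $\theta=0$ when $m=1$. Our main result is that the best worst-case residual after $N$ evaluations of $T$ has exact order $N^{-(1+\alpha)}$, with constants depending on the scheme (Theorems 3.3 and 3.4). We call $1+\alpha$ the *exponent* of the scheme. In particular, Halpern's order can be beaten exactly when $S$ is nonsingular. Nesterov's order is attainable exactly when, in addition, $q_{ik}=q_{ij}+q_{jk}$ for all $i>j>k$. Theorem 3.5 extends the lower bound to a class of schemes that use the same function more than once.

The lower bounds concern deterministic methods in infinite dimensions that see the data only through $T$. This covers inertial, anchored and Anderson-type methods wrapped around the scheme. It does not cover methods that call the individual steps separately. Variable step sizes and schemes with several state vectors are also outside our scope.

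Several tools come from earlier work. The matrix condition above is a form of algebraic stability for Runge–Kutta methods [11]. The upper bound uses multipliers of Zames–Falb type [12], brought to optimization in [13], with a fractional symbol as in [9]. It also uses the accumulative regularization of Lan, Ouyang and Zhang [14]. The lower bound uses Nemirovsky's resisting oracle [15] and a Markov inequality going back to Szegő [16]. Complex lines in $\mathbb C^2$, our test data, are known to be extremal for traces of products of projections [17].

## 2 Preliminaries

Real matrices act blockwise on tuples of vectors in $\mathcal H$. We regard $\mathbb C^2$ as a real Hilbert space when needed.

**Definition 2.1** A mapping $T$ with $\operatorname{Fix}(T)\ne\emptyset$ is *$\mu$-demicontractive*, where $\mu\in[0,1)$, if $\|Tw-p\|^2\le\|w-p\|^2+\mu\|w-Tw\|^2$ for all $w\in\mathcal H$ and $p\in\operatorname{Fix}(T)$. Equivalently, $2\langle w-p,w-Tw\rangle\ge(1-\mu)\|w-Tw\|^2$.

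**Lemma 2.2** [18] *A convex function $f$ has a $\rho$-Lipschitz gradient if and only if it is the Moreau envelope, with parameter $1/\rho$, of a proper l.s.c. convex function $h$. In that case*
$$u=\nabla f(x)\iff u\in\partial h(x-u/\rho).$$
*Moreover, every nonexpansive gradient of a convex function is a proximity operator.*

Thus a gradient step is a stage with $q_{ii}=1/\rho$. Requiring the function of a stage to have a $\rho$-Lipschitz gradient amounts to adding $1/\rho$ to $q_{ii}$.

**Lemma 2.3** [18, Chapter 23] *Let $R:\mathcal H\to\mathcal H$ be monotone and continuous. Then $J_t=(I+tR)^{-1}$ is defined on $\mathcal H$ for every $t>0$. If $Rp=0$, then*
$$\|J_tx-x\|^2+\|J_tx-p\|^2\le\|x-p\|^2,$$
*and $J_tx$ converges strongly, as $t\to\infty$, to the zero of $R$ nearest to $x$.*

Call a power series $F(\zeta)=\sum_jF_j\zeta^j$ with real square matrix coefficients *positive* if $\sum_{k\le n}\langle u_n,F_{n-k}u_k\rangle\ge0$ for every finite sequence of tuples $u_n$.

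**Lemma 2.4**

(i) *If $F$ is positive and $0\le W_1\le W_2\le\cdots$, then $\sum_{k\le n\le N}W_k\langle u_n,F_{n-k}u_k\rangle\ge0$.*

(ii) *If the entries of $F$ belong to the Hardy space $H^1$, and $\operatorname{Re}v^*F(\zeta)v\ge0$ for all complex $v$ and almost all $|\zeta|=1$, then $F$ is positive.*

*Proof* With $W_0=0$, the sum in (i) equals $\sum_l(W_l-W_{l-1})\sum_{l\le k\le n\le N}\langle u_n,F_{n-k}u_k\rangle$. For (ii), expand in an orthonormal basis to reduce to $\mathcal H=\mathbb R$. The sum is then the mean of $v(\zeta)^*F(\zeta)v(\zeta)$ over the circle, where $v(\zeta)=\sum_nu_n\zeta^n$. ∎

**Lemma 2.5** *Let $\Gamma\subset\mathbb C$ be a Jordan arc formed by two regular arcs with Hölder continuous derivatives, leaving $0$ in the directions $e^{\pm i\theta}$, where $0<\theta\le\pi/2$. If $\theta=0$, let $\Gamma$ instead be a segment $[0,r]$. Then, with $\alpha=1-2\theta/\pi$, there is $C$ such that*
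$$|P'(0)|\le Cn^{1+\alpha}\max_\Gamma|P|$$
*for every polynomial $P$ of degree at most $n$.*

*Proof* For $\theta=0$ this is Markov's inequality. Otherwise, let $\Psi$ map $\{|z|>1\}$ conformally onto $\mathbb C\setminus\Gamma$, with $\Psi(\infty)=\infty$. It extends continuously to the circle, and $0$ has two preimages. They correspond to corners of openings $(1+\alpha)\pi$ and $2\theta\le(1+\alpha)\pi$.

At a Dini-smooth corner of opening $\nu\pi$, $0<\nu\le2$, with preimage $z_0$, the quotient $(\Psi(z)-\Psi(z_0))/(z-z_0)^\nu$ has a finite nonzero limit [19, Theorem 3.9]. Hence $|\Psi(z)|\ge c(|z|-1)^{1+\alpha}$ for $1<|z|\le2$.

The maximum principle gives $|P(\Psi(z))|\le|z|^n\max_\Gamma|P|$. The disc $|\xi|<cn^{-(1+\alpha)}$ lies inside the curve $\Psi(\{|z|=1+1/n\})$, so $|P|\le e\max_\Gamma|P|$ on this disc. Cauchy's estimate finishes the proof. ∎

**Lemma 2.6** *For $\lambda\in\mathbb C^m$, let $h_i$ be the indicator function of the line $\{(z,\lambda_iz):z\in\mathbb C\}\subset\mathbb C^2$. Then $I-T$ is the matrix*
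$$
R_\lambda=\begin{pmatrix}\lambda^*Y\lambda&-\lambda^*Y\mathbf 1\\-\mathbf 1^\top Y\lambda&\mathbf 1^\top Y\mathbf 1\end{pmatrix},\qquad 
Y=\big(Q+\operatorname{diag}(\lambda)\,Q\operatorname{diag}(\bar\lambda)\big)^{-1}=Q^{-1}+O(|\lambda|^2).
$$
*For real $\lambda$, the same formula holds for lines in $\mathbb R^2$.*

*Proof* The normal vectors are $u_i=(-\bar\lambda_it_i,t_i)$ with $t_i\in\mathbb C$. For $w=(w_1,w_2)$, the requirement that each $x_i$ lie on its line reads $Y^{-1}t=w_2\mathbf 1-w_1\lambda$. This triangular system has positive diagonal. Finally, $\sum_iu_i=(-\lambda^*t,\mathbf 1^\top t)$. ∎

## 3 Main results

We use the following conditions.

*Condition 1.* $Q$ is lower triangular with positive diagonal, the $h_i$ are proper, l.s.c. and convex, and $T$ is given by (1.1).

*Condition 2.* $2S\succeq(1-\mu)\mathbf 1\mathbf 1^\top$ for some $\mu\in[0,1)$.

*Condition 3.* $\operatorname{Fix}(T)\neq\emptyset$.

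**Proposition 3.1** *Under Conditions 1 and 2, the mapping $R=I-T$ satisfies*
$$2\langle w-w',Rw-Rw'\rangle\ge(1-\mu)\|Rw-Rw'\|^2 .$$
*Conversely, if $\dim\mathcal H\ge2$ and $T$ is $\mu$-demicontractive for all data satisfying Condition 3, then Condition 2 holds.*

*Proof* Let $\Delta$ denote the difference of the values at $w$ and $w'$. By (1.1),
$$\langle\Delta w,\Delta R\rangle=\sum_i\langle\Delta u_i,\Delta x_i\rangle+\langle\Delta u,S\Delta u\rangle.$$
The first sum is nonnegative, and Condition 2 bounds the last term.

For the converse, fix $v\in\mathbb R^m$ and use Lemma 2.6 in a plane of $\mathcal H$, with $\lambda=\varepsilon Qv$ and $w=(-1/\varepsilon,0)$. The origin is a fixed point. As $\varepsilon\to0$, we have $\langle w,R_\lambda w\rangle\to v^\top Sv$ and $\|R_\lambda w\|^2\to(\mathbf 1^\top v)^2$. Definition 2.1 now gives Condition 2. ∎

The Mann average $I-\frac{1-\mu}{2}(I-T)$ has the form (1.1), with matrix $2Q/(1-\mu)$ and data $\frac{1-\mu}2h_i$. It has the same angle and fixed points as $T$, and a proportional residual. In Lemma 3.2, the algorithms and the proof of Theorem 3.3, we pass to this average. Thus

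$$
S\succeq\mathbf 1\mathbf 1^\top,\qquad R=I-T\ \text{ is monotone and nonexpansive.} \tag{3.1}
$$

The angle $\theta$ describes $Q$ only on $V$. The next lemma controls what happens off $V$.

**Lemma 3.2** *Under (3.1), there is $\kappa\ge1$, computable from $Q$, such that for all $v\in\mathbb C^m$ and $|\psi|<\pi/2$,*
$$
\operatorname{Re}(e^{i\alpha\psi}v^*Qv)\ge\Big(\tfrac14\cos\alpha\psi-\kappa\sin\alpha\psi\tan\psi\Big)|\mathbf 1^\top v|^2 .
$$

*Proof* If $\alpha=0$, take $\kappa=1$. Otherwise $S'=S-\frac14\mathbf 1\mathbf 1^\top$ is positive definite and agrees with $S$ on $V$. Put
$$K=Q-S,\qquad |v|'=(v^*S'v)^{1/2},\qquad e=\frac{S'^{-1}\mathbf 1}{\mathbf 1^\top S'^{-1}\mathbf 1},\qquad k=|S'^{-1/2}Ke|.$$

Write $v=v_0+te$, where $t=\mathbf 1^\top v$ and $v_0\in V$. This decomposition is $S'$-orthogonal, so $|v_0|'\le|v|'$. Since $K$ is real and skew-symmetric,
$$|v^*Kv|\le|v_0^*Kv_0|+2|t|\,|e^\top Kv_0|\le\tan\theta\,|v|'^2+2k|t|\,|v|'.$$

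Let $\varphi=\alpha\psi$ and $\chi=\cos\varphi-|\sin\varphi|\tan\theta$. By concavity of the sine,
$$\chi=\frac{\sin(\alpha\pi/2-|\varphi|)}{\sin(\alpha\pi/2)}\ge1-\frac{2|\psi|}{\pi}\ge\frac2\pi\cos\psi .$$
Consequently,
$$\operatorname{Re}(e^{i\varphi}v^*Qv)-\tfrac14\cos\varphi\,|t|^2\ge\chi|v|'^2-2k|\sin\varphi|\,|t|\,|v|'\ge-\frac{k^2\sin^2\varphi}{\chi}|t|^2.$$
As $\sin^2\varphi\le\sin\varphi\sin\psi$, we can take $\kappa=\max\{1,\pi k^2/2\}$. ∎

The first algorithm approximates the zero of $w\mapsto Rw+\sigma(w-\hat s)$. The second calls it with a sequence of anchors $\hat s$.

---

**Algorithm 1** Fractional inertial method $\mathcal A(\sigma,\hat s,z_0)$

*Initialization:* Given $\sigma\in(0,1]$ and $\hat s,z_0\in\mathcal H$, set
$$\beta=\alpha\max\{0,1-2\sqrt{\kappa\sigma}\},\qquad \gamma=1-\frac1{32\kappa},\qquad M=\big\lceil(2^{17}\kappa/\sigma)^{1/(1+\beta)}\big\rceil .$$
Let $\Lambda(\zeta)=(1-\zeta)/(1-\gamma\zeta)$, and expand $\Lambda^\beta=\sum_jd_j\zeta^j$ and $\Lambda^{-\beta}=\sum_je_j\zeta^j$. Put
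$$a_n=\frac1{512\kappa}\prod_{k=1}^{n-1}\Big(1+\frac\beta k\Big),\qquad W_n=\sum_{k=1}^ne_{n-k}a_k,\qquad b_n=W_n\sum_{j=0}^{M-n}d_j .$$

*Iterative steps:* For $n=1,\dots,M$, compute
$$
\begin{aligned}
w_n&=\frac1{W_n}\Big[a_nz_{n-1}+\sum_{k<n}\big(e_{n-k}r_k-\tfrac18W_kG_k\big)\Big],\\
G_n&=Rw_n+\sigma(w_n-\hat s),\\
r_n&=a_nz_{n-1}-\tfrac1{16}W_nG_n,\qquad z_n=z_{n-1}-a_nG_n .
\end{aligned}
$$

*Output:* $\sum_nb_nw_n/\sum_nb_n$.

---

**Algorithm 2** Anchored rounds

*Initialization:* Choose $s_0\in\mathcal H$.

*Round $j=1,2,\dots$:* Set $t_0=s_{j-1}$ and $\hat s_0=s_0$. For $\ell=0,\dots,j$, compute
$$\sigma_\ell=2^{\ell-j},\qquad t_{\ell+1}=\mathcal A(\sigma_\ell,\hat s_\ell,t_\ell),\qquad \hat s_{\ell+1}=\tfrac12(\hat s_\ell+t_{\ell+1}).$$
Set $s_j=t_{j+1}$.

---

Every point $w_n$ is an affine combination of $s_0$, earlier points and their images under $T$, with coefficients depending only on the scheme. Algorithm 1 stores the history of its current call. We have not tried to optimize the constants.

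**Theorem 3.3** *Assume Conditions 1–3. Let $p$ be the fixed point of $T$ nearest to $s_0$, and let $D=\|s_0-p\|$. Then the sequence $\{s_j\}$ generated by Algorithm 2 converges strongly to $p$. Moreover, if $s$ is the last point of this sequence available after $N\ge1$ evaluations of $T$, then*
$$\|s-Ts\|\le C\,D\,N^{-(2-2\theta/\pi)},$$
*where $C$ depends only on $Q$ and $\mu$.*

*Proof* In Claims 1–4, fix a call of Algorithm 1. Append to (1.1) the stage with $h_{m+1}=\sigma\|\cdot-\hat s\|^2$, using the block diagonal matrix $Q_\sigma=\operatorname{diag}(Q,1/(2\sigma))$. This stage gives
$$x_{m+1}=\tfrac12(w+\hat s),\qquad u_{m+1}=\sigma(w-\hat s).$$
Hence the residual of the enlarged scheme is $Rw+\sigma(w-\hat s)$. Let $w^*$ be its unique zero.

*Claim 1.* For $v\in\mathbb C^{m+1}$ and $|\psi|<\pi/2$,
$$\operatorname{Re}(e^{i\beta\psi}v^*Q_\sigma v)\ge\Big(\tfrac18\cos\beta\psi-2\kappa\sin\beta\psi\tan\psi\Big)|\mathbf 1^\top v|^2 .$$

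Put $\psi'=\max\{0,1-2\sqrt{\kappa\sigma}\}\psi$ and $\varphi=\beta\psi=\alpha\psi'$. Let $t=\mathbf 1^\top v$ and $t'=t-v_{m+1}$. We have
$$\tfrac12|t|^2-|v_{m+1}|^2\le|t'|^2\le2|t|^2+2|v_{m+1}|^2.$$
By Lemma 3.2 at $\psi'$, the left side of the claim is therefore at least
$$\Big(\tfrac18\cos\varphi-2\kappa\sin\varphi\tan\psi'\Big)|t|^2+\cos\varphi\Big(\frac1{2\sigma}-\frac14-2\kappa\tan\varphi\tan\psi'\Big)|v_{m+1}|^2 .$$
Either $\psi'=0$ or $\pi/2-|\psi'|\ge\pi\sqrt{\kappa\sigma}$. In both cases $\tan\varphi\tan\psi'\le\tan^2\psi'\le1/(\pi^2\kappa\sigma)$. Since $\sigma\le1$, the last bracket is nonnegative. The claim follows from $\sin\varphi\tan\psi'\le\sin\varphi\tan\psi$.

*Claim 2.* With $J(\zeta)=(1+\zeta)/(1-\zeta)$, the following series is positive:
$$F=\Lambda^\beta\Big(Q_\sigma+\big(\tfrac1{16}J-\tfrac18\big)\mathbf 1\mathbf 1^\top\Big).$$

We have $1/\Lambda=\frac{1+\gamma}2+\frac{1-\gamma}2J$, and $J$ is purely imaginary on the unit circle minus $\{1\}$. There we can write $\Lambda=|\Lambda|e^{i\psi}$ with $|\psi|<\pi/2$, and then $J=-i\frac{1+\gamma}{1-\gamma}\tan\psi$. It follows that
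$$\tfrac1{16}\operatorname{Re}(\Lambda^\beta J)\ge2\kappa|\Lambda|^\beta\sin\beta\psi\tan\psi .$$
By Claim 1, $\operatorname{Re}v^*Fv\ge0$ on the circle.

If $\beta>0$, then $F(\zeta)=O(|1-\zeta|^{\beta-1})$ belongs to $H^1$, and Lemma 2.4(ii) applies. If $\beta=0$, the constant series $Q_\sigma-\frac18\mathbf 1\mathbf 1^\top$ is positive by Claim 1. So is $J\mathbf 1\mathbf 1^\top$, whose quadratic form is $\|\sum_n\mathbf 1^\top u_n\|^2$.

*Claim 3.* We have $d_0=1$ and $d_j\le0$ for $j\ge1$. The sequence $W_n$ is positive and nondecreasing, and
$$W_n\ge8a_n^2,\qquad b_n\ge0,\qquad\sum_{n=1}^Mb_n=\sum_{n=1}^Ma_n\ge\frac{M^{1+\beta}}{1024\kappa}.$$

The series $1-\Lambda=(1-\gamma)\zeta/(1-\gamma\zeta)$ has nonnegative coefficients with sum $1$. The binomial expansion therefore gives $d_j\le0$ for $j\ge1$, $\sum_jd_j\ge0$ and $e_j\ge0$. Hence $b_n\ge0$, and $W_n$ is nondecreasing because $a_n$ is. Also
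$$\sum_{k\le n}d_{n-k}W_k=a_n, \tag{3.2}$$
which yields $\sum b_n=\sum a_n$.

Let $c_0=1/(512\kappa)=(1-\gamma)/16$. Let $A_n(t)=\prod_{k<n}(1+t/k)$, the coefficient of $\zeta^{n-1}$ in $(1-\zeta)^{-1-t}$. Then
$$\sum_nW_n\zeta^{n-1}=c_0(1-\gamma\zeta)^\beta(1-\zeta)^{-1-2\beta}.$$
The nonconstant coefficients of $(1-\gamma\zeta)^\beta$ are nonpositive, and $A_n(2\beta)$ is nondecreasing. Thus
$$W_n\ge c_0(1-\gamma)^\beta A_n(2\beta)\ge16c_0^2A_n(2\beta).$$
The ratio $A_n(\beta)^2/A_n(2\beta)$ is nondecreasing in $\beta$ and equals $2n/(n+1)$ at $\beta=1$. This gives $W_n\ge8a_n^2$. Finally,
$$\sum_{n\le M}a_n=c_0A_M(1+\beta)=c_0M\prod_{k=2}^M\Big(1+\frac\beta k\Big)\ge c_0M\Big(\frac{M+1}2\Big)^\beta\ge\frac{c_0}2M^{1+\beta}.$$

*Claim 4.* The output $\bar w$ of Algorithm 1 satisfies $\|\bar w-w^*\|\le\frac18\|z_0-w^*\|$. Moreover, $M\le C_1\sigma^{-1/(1+\alpha)}$, with $C_1$ depending only on $\kappa$.

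Let $(x_i^*,u_i^*)$ be the stages at $w^*$. Let $\tilde x_n,\tilde u_n\in\mathcal H^{m+1}$ be the stages at $w_n$ minus those at $w^*$. Then $G_n=\sum_i\tilde u_{n,i}$, and (1.1) gives
$$\langle G_n,w_k-w^*\rangle=\langle\tilde u_n,\tilde x_k\rangle+\langle\tilde u_n,Q_\sigma\tilde u_k\rangle. \tag{3.3}$$
Define
$$\Phi_n=\sum_{i=1}^{m+1}\big[h_i(x_i^*+\tilde x_{n,i})-h_i(x_i^*)-\langle u_i^*,\tilde x_{n,i}\rangle\big].$$
Each term is nonnegative, and the last one equals $\frac\sigma4\|w_n-w^*\|^2$. Convexity gives
$$\langle\tilde u_n,\tilde x_n\rangle\ge\Phi_n,\qquad\langle\tilde u_n,\tilde x_n-\tilde x_k\rangle\ge\Phi_n-\Phi_k.$$
Multiply the first inequality by $a_n$ and the others by $-d_{n-k}W_k\ge0$, for $k<n$. Adding them, using (3.2) and summing over $n$, we obtain
$$\sum_{k\le n\le M}d_{n-k}W_k\langle\tilde u_n,\tilde x_k\rangle\ge\sum_{k\le n\le M}d_{n-k}W_k\Phi_k=\sum_{k\le M}b_k\Phi_k. \tag{3.4}$$

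Next, define $y_n$ by
$$W_ny_n=W_nw_n-\tfrac1{16}W_nG_n+\tfrac18\sum_{k<n}W_kG_k .$$
The sequence $W_n(y_n-w_n)$ is the convolution of $W_nG_n$ with the coefficients of $\frac1{16}J-\frac18$. Hence, by (3.3),
$$\sum_{k\le n\le M}d_{n-k}W_k\langle G_n,y_k-w^*\rangle=\sum_{k\le n\le M}d_{n-k}W_k\langle\tilde u_n,\tilde x_k\rangle+\sum_{k\le n\le M}W_k\langle\tilde u_n,F_{n-k}\tilde u_k\rangle .$$
By (3.4), Claim 2 and Lemma 2.4(i), this is at least $\sum_kb_k\Phi_k$.

On the other hand, the definition of $w_n$ says that $W_ny_n=\sum_{k\le n}e_{n-k}r_k$. Inverting this convolution and using (3.2), we get
$$
\begin{aligned}
\sum_{k\le n}d_{n-k}W_k\langle G_n,y_k-w^*\rangle&=\langle G_n,r_n-a_nw^*\rangle\\
&=\tfrac12\|z_{n-1}-w^*\|^2-\tfrac12\|z_n-w^*\|^2+\Big(\frac{a_n^2}2-\frac{W_n}{16}\Big)\|G_n\|^2 .
\end{aligned}
$$
The last term is nonpositive by Claim 3. Summing over $n$ gives
$$\frac\sigma4\sum_kb_k\|w_k-w^*\|^2\le\frac12\|z_0-w^*\|^2.$$
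Jensen's inequality and Claim 3 now imply
$$\|\bar w-w^*\|^2\le\frac{2048\kappa}{\sigma M^{1+\beta}}\|z_0-w^*\|^2\le\frac1{64}\|z_0-w^*\|^2 .$$
The bound on $M$ follows from
$$\frac1{1+\beta}-\frac1{1+\alpha}\le2\sqrt{\kappa\sigma},\qquad\sigma^{-2\sqrt{\kappa\sigma}}\le e^{2\sqrt\kappa}.$$

*Claim 5.* Let $p_j$ be the zero of $R+2^{-j}(I-s_0)$, and let $\delta_j=\|s_{j-1}-p_j\|$. Then
$$\|Rs_j+2^{-j}(s_j-s_0)\|\le\tfrac13\,2^{-j}\delta_j,\qquad\|s_j-p_j\|\le\tfrac13\delta_j .$$

In round $j$, put $R_\ell=R+\sigma_\ell(I-\hat s_\ell)$, and let $w_\ell^*$ be its zero. Since $R_{\ell+1}=R_\ell+\sigma_\ell(I-t_{\ell+1})$, Lemma 2.3 gives
$$\|t_{\ell+1}-w_{\ell+1}^*\|\le\|t_{\ell+1}-w_\ell^*\|.$$
By Claim 4 and induction,
$$\|t_\ell-w^*_\ell\|\le8^{-\ell}\delta_j,\qquad\|t_{\ell+1}-w_\ell^*\|\le8^{-\ell-1}\delta_j.$$
Summing the resulting bounds on $\|t_{k+1}-t_k\|$ yields $\|s_j-t_{\ell+1}\|\le\frac97\,8^{-\ell-1}\delta_j$.

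The mapping $R_j$ is $2$-Lipschitz, and $R_0s_j=R_js_j-\sum_{\ell<j}\sigma_\ell(s_j-t_{\ell+1})$. Therefore
$$\|R_0s_j\|\le2\cdot8^{-j-1}\delta_j+\frac97\sum_{\ell<j}2^{\ell-j}8^{-\ell-1}\delta_j\le\Big(\frac1{16}+\frac3{14}\Big)2^{-j}\delta_j .$$
This proves the first inequality. The second follows from the $2^{-j}$-strong monotonicity of $R_0$.

*Claim 6.* The conclusions of the theorem hold.

Put $p_0=s_0$. By Lemma 2.3, all $p_j$ lie in the ball having the segment $[s_0,p]$ as a diameter, and $p_j\to p$. The numbers $\varepsilon_j=\|s_j-p_j\|$ satisfy
$$\varepsilon_0=0,\qquad\varepsilon_j\le\tfrac13\big(\varepsilon_{j-1}+\|p_{j-1}-p_j\|\big).$$
Thus $\varepsilon_j\le D/2$ and $\varepsilon_j\to0$, so $s_j\to p$. Also $\delta_j\le3D/2$ and $\|s_j-s_0\|\le3D/2$. Claim 5 then gives $\|Rs_j\|\le2^{1-j}D$, which holds for $j=0$ as well.

By Claim 4, the first $j$ rounds use at most $C_22^{j/(1+\alpha)}$ evaluations. If round $j+1$ is unfinished after $N$ evaluations, then $2^{-j}\le2(C_2/N)^{1+\alpha}$. This proves the rate. ∎

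We turn to optimality. A *deterministic method with $N$ evaluations* chooses points $w_1,\dots,w_N$ and an output $w_{N+1}$, each as an arbitrary function of the previous values of $T$. It may know $Q$, $N$, $D$ and $s_0$.

**Theorem 3.4** *Let $\mathcal H$ be infinite-dimensional, and let $Q$ satisfy Conditions 1 and 2. There is $c>0$, depending only on $Q$, with the following property. For every $s_0\in\mathcal H$, $D>0$, $N\ge1$ and every deterministic method with $N$ evaluations, there are data having a common minimizer $p\in\operatorname{Fix}(T)$ such that $\|s_0-p\|=D$ and*
$$\|w_{N+1}-Tw_{N+1}\|\ge c\,D\,N^{-(2-2\theta/\pi)} .$$

*Proof* Call $\xi\in\mathbb C$ *attainable* if there are data on $\mathbb C^2$, all minimized at $0$, for which $I-T$ is complex linear and has eigenvalue $\xi$.

*Claim 1.* There is an arc $\Gamma$ as in Lemma 2.5 consisting of attainable numbers.

If $\theta=0$, take $h_1=\frac t2\|\cdot\|^2$ with $t\ge0$, and let the other functions vanish. This attains $t/(1+tq_{11})$, and hence a segment $[0,r]$.

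Let $\theta>0$. We find a real-analytic branch of eigenvalues of the matrices $R_\lambda$ in Lemma 2.6 of the form
$$\xi(\tau)=c'e^{i\theta}\tau^k(1+O(\tau)),\qquad c'>0,\quad k\in\{1,2,3\}. \tag{3.5}$$
In the parameter $\tau^k$, a short initial piece of this branch is a regular arc with Hölder continuous derivative. Its conjugate is attained by $R_{\bar\lambda}$, and the two pieces together form $\Gamma$.

Put $\omega=\mathbf 1^\top Q^{-1}\mathbf 1$, so that $R_0=\operatorname{diag}(0,\omega)$. Suppose first that $\omega\ne0$. The small eigenvalue of $R_\lambda$ is then simple and real-analytic in $\lambda$. For $\lambda=Qv$ with $v\in V$, the lower left entry of $R_\lambda$ is $O(|v|^3)$ and the upper right entry is $O(|v|)$. Hence this eigenvalue is
$$\xi=\overline{v^*Qv}+O(|v|^4). \tag{3.6}$$

*Case 1: $S$ is positive definite.* Here $\omega=(Q^{-1}\mathbf 1)^\top S(Q^{-1}\mathbf 1)>0$. Choose $v\in V$ with $v^*Qv=e^{-i\theta}$. Applying (3.6) to $\tau v$ gives (3.5) with $k=2$.

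*Case 2: $S$ is singular and $\omega\neq0$.* Choose a real $v\ne0$ with $Sv=0$. By Condition 2, $v\in V$. The nonzero vector $Qv$ is not a multiple of $\mathbf 1$, since otherwise $\omega=0$. Thus there is a real $v'\in V$ with $v'^\top Qv=1$, and then $v^\top Qv'=-1$. Applying (3.6) to $\tau v+i\tau^2v'$ gives $\xi=2i\tau^3+O(\tau^4)$.

*Case 3: $\omega=0$.* The vector $v=Q^{-1}\mathbf 1$ satisfies $v^\top Sv=0$. Hence $Sv=0$, $\theta=\pi/2$ and $\mathbf 1^\top Q^{-1}=-v^\top$. It follows that
$$\frac1\tau R_{\tau v}=|v|^2\begin{pmatrix}0&-1\\1&0\end{pmatrix}+O(\tau).$$
The limit has simple eigenvalues, so (3.5) holds with $k=1$.

*Claim 2.* There are $c>0$, independent of $N$, and finitely many $\xi_l\in\Gamma$ with weights $\nu_l\geq0$ summing to $1$, such that
$$\sum_l\nu_l|\xi_lP(\xi_l)|^2\ge c^2N^{-2(1+\alpha)}$$
for every real polynomial $P$ of degree at most $N$ with $P(0)=1$.

Lemma 2.5, applied to $\xi P(\xi)$, gives this lower bound for $\max_\Gamma|\xi P(\xi)|^2$. The integral $\int|\xi P|^2\,d\nu$ is convex and continuous in $P$. It is linear and weak\* continuous in the probability measure $\nu$, and these measures form a compact convex set. By the minimax theorem [20], one measure gives the bound for all $P$. Only finitely many moments are involved, so Carathéodory's theorem allows us to take it finitely supported.

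*Claim 3.* There are data on $\mathcal H$ with the asserted properties.

By translation, assume $s_0=0$. Take the direct sum of the data attaining the $\xi_l$, on a finite-dimensional space $X$. Let $\Xi$ be its linear residual. Let $p^\circ\in X$ have as its $l$th block an eigenvector for $\xi_l$ of norm $D\sqrt{\nu_l}$. Translating the data by $p^\circ$ gives functions $h_i^\circ$, minimized at $p^\circ$, with residual $R^\circ w=\Xi(w-p^\circ)$.

Put $\mathcal K_0=\{0\}$ and $\mathcal K_{N+1}=X$, and let
$$\mathcal K_n=\operatorname{span}_{\mathbb R}\{\Xi p^\circ,\dots,\Xi^np^\circ\},\qquad1\le n\le N.$$
Then $R^\circ\mathcal K_{n-1}\subset\mathcal K_n$. Every $w\in\mathcal K_N$ satisfies $w-p^\circ=-P(\Xi)p^\circ$ for some $P$ as in Claim 2. Hence $\|R^\circ w\|\ge cDN^{-(1+\alpha)}$ on $\mathcal K_N$.

For a real linear isometry $U:X\to\mathcal H$, the data $h_i^\circ\circ U^*$ have residual $UR^\circ U^*$ and common minimizer $p=Up^\circ$. We construct $U$ while the method runs. When $w_n$ is chosen, $U$ is already defined on $\mathcal K_{n-1}$. Extend it isometrically to $\mathcal K_n$ so that $U(\mathcal K_n\ominus\mathcal K_{n-1})$ is orthogonal to $w_1,\dots,w_n$. This is possible because $\mathcal H$ is infinite-dimensional.

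All later extensions are also orthogonal to $w_n$. Thus $U^*w_n\in\mathcal K_{n-1}$, and $Tw_n$ is determined by the restriction of $U$ to $\mathcal K_n$. The construction is therefore consistent. Finally, $U^*w_{N+1}\in\mathcal K_N$, which proves the theorem. ∎

Some schemes use one function at several stages. Let $\sim$ be an equivalence relation on the stages, and call the data *tied* if $h_i=h_j$ whenever $i\sim j$. Theorem 3.3 still applies to tied data. The following condition ensures that its rate remains optimal.

**Theorem 3.5** *In the setting of Theorem 3.4, suppose that there are vectors $\hat u_1,\dots,\hat u_m$ in a Euclidean space and real numbers $F_1,\dots,F_m$ such that $\sum_i\hat u_i=0$ and, with $\hat x=-Q\hat u$,*
$$F_j>F_i+\langle\hat u_i,\hat x_j-\hat x_i\rangle\qquad\text{whenever } i\sim j,\ i\ne j. \tag{3.7}$$
*Then the lower bound of Theorem 3.4 holds for tied data with a fixed point $p$ at distance $D$ from $s_0$. This point need not be a common minimizer.*

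*Proof* Take the data supplied by Theorem 3.4 and put $w_0=p$. Let $(x_i^n,u_i^n)$ be the stages at $w_n$, for $0\le n\le N+1$. Embed the $\hat u_i$ in $\mathcal H$ orthogonally to all these vectors. For $t>0$, set
$$X_i^n=x_i^n+t\hat x_i,\qquad U_i^n=u_i^n+t\hat u_i,\qquad H_i^n=h_i(x_i^n)+t^2F_i .$$
For large $t$, we have
$$H_j^k\ge H_i^n+\langle U_i^n,X_j^k-X_i^n\rangle\qquad\text{for all } i\sim j \text{ and all } n,k.$$
For $i=j$ this is the subgradient inequality. For $i\ne j$ it follows from (3.7), since the terms of order $t^2$ dominate.

Define tied convex data by
$$\tilde h_j(x)=\max_{i\sim j,\ n}\big\{H_i^n+\langle U_i^n,x-X_i^n\rangle\big\}.$$
Then $U_i^n\in\partial\tilde h_i(X_i^n)$ and $X_i^n=w_n-\sum_jq_{ij}U_j^n$. By uniqueness, these are the stages of the new scheme at $w_n$. Since $\sum_iU_i^n=\sum_iu_i^n$, the old and new mappings agree at $w_0,\dots,w_{N+1}$. The method therefore has the same run and the same final residual, and $p$ remains fixed. ∎

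**Corollary 3.6** *Under Conditions 1 and 2, the exponent equals $1$ if and only if $S$ is singular. It equals $2$ if and only if $S$ is nonsingular and $q_{ik}=q_{ij}+q_{jk}$ for all $i>j>k$.*

*Proof* The first assertion follows from (1.3). For nonsingular $S$, we have $\theta=0$ exactly when the skew-symmetric form $K=Q-S$ vanishes on $V$. In terms of the standard basis $\mathbf e_i$,
$$2(\mathbf e_i-\mathbf e_k)^\top K(\mathbf e_j-\mathbf e_k)=q_{ij}+q_{jk}-q_{ik}\qquad(i>j>k).$$
The vectors $\mathbf e_i-\mathbf e_1$ span $V$, so the second assertion follows. ∎

## 4 Applications

### 4.1 Douglas–Rachford and Davis–Yin splitting

To minimize $g_1+f+g_2$, where all three functions are convex and $\nabla f$ is $L$-Lipschitz, the Davis–Yin scheme [21] uses
$$x=\operatorname{prox}_{\tau g_1}w,\qquad Tw=w-x+\operatorname{prox}_{\tau g_2}\big(2x-w-\tau\nabla f(x)\big).$$
With $\rho=\tau L$, Lemma 2.2 gives
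$$Q=\begin{pmatrix}1&0&0\\1&1/\rho&0\\2&1&1\end{pmatrix},\qquad v^\top Sv=(v_1+v_3)^2+(v_1+v_3)v_2+\frac{v_2^2}\rho .$$
Condition 2 holds for $\rho<4$. The matrix $S$ annihilates $(1,0,-1)^\top$, so the exponent is $1$.

Now require $g_1$ or $g_2$ to have a Lipschitz gradient. This increases $q_{11}$ or $q_{33}$ and makes $S$ positive definite. Since $q_{31}=q_{32}+q_{21}$, the exponent becomes $2$.

Deleting the second stage gives the same two conclusions for the Douglas–Rachford scheme, for every $\tau>0$. In contrast with [7], the smooth term need not be quadratic, and no restriction on $\tau$ is needed.

### 4.2 One-way and symmetric sweeps

Consider a composition of $m\ge2$ steps $I-\nabla f_i$, where each $f_i$ is convex with $\rho$-Lipschitz gradient and $0<\rho<2$. For $\rho=1$, these steps are exactly the proximity operators. Here $q_{ii}=1/\rho$ and $q_{ij}=1$ for $j<i$, so $2S\succ\mathbf 1\mathbf 1^\top$.

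The vectors $(e^{2\pi ijl/m})_j$, $1\le l<m$, form an orthogonal basis of $V$. Modulo $\mathbf 1$, the matrix $Q$ multiplies them by $\frac1\rho-\frac12-\frac i2\cot\frac{\pi l}m$. Hence
$$\tan\theta=\frac\rho{2-\rho}\cot\frac\pi m,$$
which gives the exponent $1+2/m$ when $\rho=1$.

Now let $P_1,\dots,P_k$ be proximity operators, $k\ge2$, and consider the symmetric sweep
$$T=P_1P_2\cdots P_k\cdots P_2P_1.$$
If the $P_i$ are affine, the linear part of $T$ is self-adjoint and lies between $0$ and $I$. Then $T$ is itself a proximity operator, and order $N^{-2}$ is attainable.

For general convex data, apply Theorem 3.5 with $m=2k-1$ and the scalars
$$\hat u=(1,\underbrace{-3,\dots,-3}_{k-1},2,\underbrace{3,\dots,3}_{k-2}).$$
If $i<j$ are the two occurrences of one operator, then $\hat x_j-\hat x_i=1$, $\hat u_i\le1$ and $\hat u_j\ge2$. So (3.7) holds with $F_i=0$ and $F_j=3/2$. The exact exponent of the symmetric sweep is therefore $1+2/(2k-1)$, which is *smaller* than that of the one-way sweep. The hard data here are not required to have a common minimizer.

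### 4.3 Common solutions and signal recovery

In the problem of [1], let the fixed point constraint be given by $\operatorname{prox}_h$, for instance by a projection. A proximal gradient step followed by a Mann step is
$$T=\big((1-\eta)I+\eta\operatorname{prox}_h\big)\circ\operatorname{prox}_{\tau g}(I-\tau\nabla f).$$
Let $\rho=\tau L$ and $\eta$ lie in $(0,2)$. The matrix $Q$ has diagonal $(1/\rho,1,1/\eta)$ and ones below it, so $2S\succ\mathbf 1\mathbf 1^\top$. On $V$,
$$v^*Qv=|v_1|^2/\rho+\bar v_1v_3+|v_3|^2/\eta.$$
When $|v_1v_3|=1$, these values lie on unit circles with real centres at least $2/\sqrt{\rho\eta}$, and the extreme circle is attained. Thus $\sin\theta=\sqrt{\rho\eta}/2$, and the exponent is
$$2-\frac2\pi\arcsin\frac{\sqrt{\eta\tau L}}2 . \tag{4.1}$$
Every number in $(1,2)$ occurs in this family.

Suppose that $\tau L\le1$, $\eta\le1$ and $\arg\min(f+g)\cap\arg\min h\ne\emptyset$. This intersection then equals $\operatorname{Fix}(T)$, since the two factors of $T$ are averaged. For $y=\operatorname{prox}_{\tau g}(s-\tau\nabla f(s))$ and $p\in\operatorname{Fix}(T)$, the standard one-step inequalities give
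$$2\tau\big[(f+g)(y)-\min(f+g)\big]+\eta\|y-\operatorname{prox}_hy\|^2\le\|s-p\|^2-\|Ts-p\|^2\le2\|s-p\|\,\|s-Ts\|.$$
For Algorithm 2, both errors on the left therefore decay at least with the exponent (4.1).

Finally, consider the LASSO model for signal recovery, with $f=\frac12\|A\cdot-b\|^2$ and $g=\|\cdot\|_1$. Fix $0<\tau\le1/\|A\|^2$ and put $B=I-\tau A^\top A$. The forward–backward–forward step of [1] is
$$w\mapsto(I-B)w+B\operatorname{prox}_{\tau g}(Bw+\tau A^\top b).$$
This is the gradient of a convex function, and it is nonexpansive because $I-B+B^2\preceq I$. By Lemma 2.2, it is a single proximal stage.

In the experiments of [1], this step is followed by a Mann average, with weight $\eta\in(0,1]$, of a proximal gradient step of size $1/\|A\|^2$. With $\tau$ and $\eta$ held fixed, the resulting mapping has
$$Q=\begin{pmatrix}1&0&0\\1&1/\eta&0\\1&1/\eta&1/\eta\end{pmatrix},\qquad 2v^\top Sv-(\mathbf 1^\top v)^2=v_1^2+\Big(\frac1\eta-1\Big)(v_2+v_3)^2+\frac{v_2^2+v_3^2}\eta .$$
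On $V$, we have $v^*Qv=(|v_2|^2+\bar v_3v_2+|v_3|^2)/\eta$, so $\theta=\pi/6$. Algorithm 2 applied to this mapping has residual $O(N^{-5/3})$. The same bound holds when the two steps use different filter matrices and observations, each with its own admissible step size, provided that a fixed point exists. We do not claim optimality for the LASSO itself, where the stages share their data and the plain proximal gradient mapping already has exponent $2$.
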